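# ETH-Tight Bounds for the Feasibility Ratio of Density Personalized Group Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Density-Customized Social Group Query (DCSGQ) of Shen et al. asks for a heaviest group in which each member's weighted degree lies in a personal interval. Algorithms for it are evaluated by their *feasibility ratio*, the fraction of returned members whose intervals are respected. Under the Exponential Time Hypothesis (ETH), we determine the cost of guaranteeing a feasibility ratio $\varphi=1-\varepsilon$, given a tree decomposition of width $\omega\ge2$. For arbitrary edge weights, the optimal running time is $2^{\Theta(\omega+(\varphi/\varepsilon)\,\omega\log(\omega/\varepsilon))}$, up to polynomial factors. The lower bound holds even if the objective is ignored, while the matching algorithm, `SunSel`, loses nothing in the objective. For integer edge weights up to $W$, with $\varphi$ bounded away from zero and $\omega\to\infty$, the optimal time is $\min\{(W\omega/\varepsilon)^{\Theta(\omega)},(\omega/\varepsilon)^{\Theta(\omega/\varepsilon)}\}$. In particular, on unweighted graphs, reaching 1% of the optimal size while satisfying 1% of the members already needs time $\omega^{\Omega(\omega)}$.

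## 1 INTRODUCTION

Personalized group queries let each user state how many friends she wants in a group. Shen et al. [19] formalized this as DCSGQ and proposed three algorithms: the rounding heuristic `FSGSel-RR`, the treewidth algorithm `FSGSel-TD`, and their combination `FSGSel-Hybrid`. Their experiments report the *objective ratio* (returned weight over optimal weight) and the *feasibility ratio*. The hybrid algorithm scores highly on both, but two questions remain.

i) *Can the feasibility ratio be guaranteed?* The performance bound of `FSGSel-TD` widens every interval slightly, so it permits every member to lie outside the interval she asked for. Keeping the intervals intact looks difficult, because satisfying even one given member encodes Subset Sum.

ii) *How much time can be saved by giving up on some members?* The hardness result in [19] concerns fully feasible groups. It does not exclude a fast algorithm that always satisfies 99% of the members.

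We answer both questions. Let $\omega\ge2$ be the width of a given tree decomposition and $\varphi=1-\varepsilon$ the required feasibility ratio. Under ETH, the optimal running times are as follows, with polynomial factors omitted. Corollary 1 gives the precise meaning of optimality.

| Edge weights | Range | Optimal time |
|---|---|---|
| arbitrary | $\varphi\le\min\{1/2,\,1/\log\omega\}$ | $2^{\Theta(\omega)}$ |
| arbitrary | $1/\log\omega\le\varphi\le1/2$ | $\omega^{\Theta(\varphi\omega)}$ |
| arbitrary | $\varphi\ge1/2$ | $(\omega/\varepsilon)^{\Theta(\omega/\varepsilon)}$ |
| in $\{1,\dots,W\}$ | $\varphi=\Omega(1)$, $\omega\to\infty$ | $\min\{(W\omega/\varepsilon)^{\Theta(\omega)},(\omega/\varepsilon)^{\Theta(\omega/\varepsilon)}\}$ |

Our contributions are the following.

- We prove the lower bounds for arbitrary edge weights, with no requirement on the objective.
- We prove the lower bound in the last row for unit vertex weights and any constant objective ratio. The main step shows that, under ETH, satisfying any constant fraction of $k$ equations with 0/1 coefficients over the nonnegative integers needs time $2^{\Omega(k\log k)}$, even when all of them can be satisfied. We use neither Gap-ETH nor the PCP theorem.
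- We match the lower bounds with deterministic algorithms of objective ratio at least 1. In particular, every fixed feasibility ratio below 1 is fixed-parameter tractable in $\omega$ for arbitrary edge weights, although ratio 1 is NP-hard on weighted stars.

Section 2 states the results and Section 3 discusses earlier work. Sections 4 and 5 prove the lower bounds, Section 6 gives the algorithms, and Section 7 concludes.

## 2 PROBLEM FORMULATION AND ANALYSIS

An instance $I$ has an $n$-vertex graph $G=(V,E)$, an initiator $v_0$, a hop count $h$, nonnegative vertex weights $w$ and edge weights $f$, and an interval for each vertex, called its *window*. Numbers are written in binary. We delete all vertices more than $h$ hops from $v_0$. In all our constructions $h=2$ and nothing is deleted. Logarithms are base 2.

**Definition 1 (Feasibility ratio).** A *group* is a set $S\subseteq V$ containing $v_0$. A member $v\in S$ is *satisfied* if $\sum_{u\in S\cap N(v)}f(u,v)$ lies in its window. The *feasibility ratio* of $S$ is the fraction of its members that are satisfied. A group is *feasible* if this ratio is 1, and OPT is the largest weight of a feasible group.

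**Problem: $(\alpha,\varphi)$-DCSGQ.**
**Given:** an instance that has a feasible group, and a tree decomposition of width at most $\omega$, where $\omega\ge2$.
**Find:** a group of weight at least $\alpha\cdot\mathrm{OPT}$ and feasibility ratio at least $\varphi$.

For rational $0<\varphi<1$, put $\varepsilon=1-\varphi$, $\rho=\varphi/\varepsilon$ and $\ell=\log(\omega/\varepsilon)$. Note that $1+\rho=1/\varepsilon$. The two exponents of interest are

$$L=\omega+\rho\omega\ell,\qquad L_W=\omega\cdot\min\{\ell+\log W,\ \ell/\varepsilon\}.$$

**Definition 2 (Surplus).** Each satisfied member of $S$ contributes $1$, and each unsatisfied member contributes $-\rho$. The total is the *surplus* of $S$.

A group has feasibility ratio at least $\varphi$ exactly when its surplus is nonnegative.

In the next two theorems, $\psi$ is a 3-CNF formula with $m$ clauses, and the parameters are written with $m^{O(1)}$ bits. All reductions are deterministic.

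**Theorem 1 (Arbitrary edge weights).** *There is a constant $C$ with the following property. Given $\psi$, $\omega\ge2$ and $\varphi$ with $L\ge Cm$, one can construct an instance with a decomposition of width at most $\omega$, in time polynomial in $m$, $\omega$ and $\rho$, such that:*

i) *if $\psi$ is satisfiable, there is a feasible group;*

ii) *otherwise, no group has feasibility ratio at least $\varphi$.*

**Theorem 2 (Bounded edge weights).** *For all $\alpha,\varphi_0,\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose $m,\omega\ge C$, $\varphi\ge\varphi_0$, $W\ge1$ and $L_W\ge Cm$. In time $O(2^{\eta m})$ one can construct $2^{o(m)}$ instances of size $2^{O(m/\omega)}m^{O(1)}$. Each has unit vertex weights, edge weights in $\{1,\dots,W\}$, a decomposition of width at most $\omega$, and a threshold $\theta$. Moreover:*

i) *if $\psi$ is satisfiable, some instance has a feasible group of size at least $\theta$;*

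ii) *otherwise, no instance has a group of size at least $\alpha\theta$ and feasibility ratio at least $\varphi$.*

**Theorem 3 (Matching algorithms).** *$(1,\varphi)$-DCSGQ can be solved in time $2^{O(L)}|I|^{O(1)}$. For edge weights in $\{1,\dots,W\}$, it can be solved in time $2^{O(L_W)}|I|^{O(1)}$.*

The lower bounds are not confined to one relation between the parameters. A *schedule* is a sequence of parameter values whose $i$-th term is computable in time $i^{O(1)}$ and has exponent ($L$ or $L_W$) equal to $\Theta(i)$. For example, one may fix $\varphi$ and let $\omega$ grow, or fix $\omega$ and let $\varepsilon$ shrink.

**Corollary 1.** *Assume ETH.*

i) *For every schedule there is $c>0$ such that $(0,\varphi)$-DCSGQ, restricted to that schedule, has no $2^{cL}|I|^{O(1)}$-time algorithm.*

ii) *For every $\alpha,\varphi_0\in(0,1)$ and every schedule with $\varphi\ge\varphi_0$ and $\omega\to\infty$, there is $c>0$ such that $(\alpha,\varphi)$-DCSGQ, restricted to that schedule, has no $2^{cL_W}|I|^{O(1)}$-time algorithm. This holds for unit vertex weights and edge weights in $\{1,\dots,W\}$.*

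*Proof.* By ETH and sparsification [11], there is $\delta_0\in(0,1)$ such that 3-SAT has no $O(2^{\delta_0m})$-time algorithm. Take $\eta=\delta_0/2$ and a term of the schedule whose exponent is at least $Cm$ and is $O(m)$. The instances from Theorem 1 or 2 then have size $2^{o(m)}$. Run the supposed algorithm on each instance, stop it at its time bound, and check its output against the two alternatives of the theorem. This decides $\psi$ in time $O(2^{\eta m})+2^{O(cm)+o(m)}$, a contradiction for small $c$. □

## 3 RELATED WORK

**Degree constraints and treewidth.** With a common upper threshold and no weights, DCSGQ is essentially Bounded-Degree Vertex Deletion. That problem is W[1]-hard for treewidth [2], and Lampis and Vasilakis [15] give tight bounds for solving it exactly. Lampis [14] obtains time $(\log n/\varepsilon)^{O(\omega)}n^{O(1)}$ by letting degrees or capacities exceed their bounds by a factor $1+\varepsilon$; see also [5]. His result closest to ours finds a capacitated dominating set that misses at most $\varepsilon n$ vertices. Here the windows are two-sided, and the exceptions are counted against the returned group, which can be much smaller than $n$.

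**Compressing many constraints into few.** Lindström's detecting matrices [17] were used for ETH lower bounds by Bonamy et al. [3]. With such matrices, Knop, Pilipczuk and Wrochna [13] proved that integer programs with $k$ equations and a 0/1 matrix need time $2^{\Omega(k\log k)}$, matching [7]. Lampis and Vasilakis [15, 16] combine them with gadgets that choose an assignment to logarithmically many variables. These reductions show that at least one equation fails on a no-instance. We need almost all equations to fail. Detecting matrices that tolerate errors are studied in noisy coin weighing [4].

**Other tools.** Amplification along expander walks goes back to [1]. Charging a separator to the large piece behind it is the idea of [18]. Bounding families of small sets with sunflowers [9] is standard in kernelization [6].

**Summary.** We know of no earlier tight bound for the feasibility ratio of DCSGQ. Theorem 4 below also extends the bound of [13] from all equations to any constant fraction of them, using $k^{O(1)}$ variables in place of $O(k\log k)$.

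## 4 LOWER BOUND WITH SELECTORS (ARBITRARY WEIGHTS)

### 4.1 Blocks and Wires

Fix an integer $1\le g\le m$ and split the clauses of $\psi$ into $t=\lceil m/g\rceil$ *blocks* of at most $g$ clauses. An *item* of a block is an assignment to its variables that satisfies its clauses. A block has at most $7^g$ items. If it has none, we output a trivial no-instance, so assume every block has an item. A *transversal* contains exactly one item of each block.

For each variable, join consecutive blocks in which it occurs by a *wire*. There are at most $3m$ wires, and each block meets at most $6g$ of them. For a wire $e$ between blocks $i<i'$, let $P_e$ consist of the items of block $i$ that set its variable to 1 and the items of block $i'$ that set it to 0. Let $\bar P_e$ consist of the other items of these two blocks. The *residual* of a transversal $X$ on $e$ is

$$r_e=|X\cap P_e|-1=1-|X\cap\bar P_e|\in\{-1,0,1\}.$$

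A *solution* is a transversal with all residuals zero. A solution exists if and only if $\psi$ is satisfiable.

The first lemma is the usual digit encoding into Subset Sum.

**Lemma 1.** *One can compute positive integers $a_x$ and $\tau$ such that a set $X$ of items has $a(X):=\sum_{x\in X}a_x=\tau$ exactly when it is a solution. Moreover, $|a(X)-\tau|<2^{13m}$ for every $X$.*

*Proof.* Number the wires $0,1,\dots$ and let $D=8^g$. For $x$ in block $i$, put

$$a_x=D^{i-1}+D^t\sum_{e:\,x\in P_e}2^e,\qquad \tau=\sum_{i=1}^tD^{i-1}+D^t\sum_e2^e.$$

Every solution has sum $\tau$. Conversely, suppose $a(X)=\tau$. Each block has fewer than $D$ items, so the lowest $t$ digits in base $D$ show that $X$ is a transversal. Then $\sum_e2^er_e=0$. The last nonzero residual would outweigh all earlier ones, so all residuals vanish. Finally, $a_x,\tau<2^{9m}$, and there are at most $2^{4m}$ items. □

### 4.2 Selectors

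Each equation will be checked by a vertex called a *hub*. The danger is that a group ignores the hubs and collects many satisfied items. We prevent this with a gadget that offers about $\omega/\varepsilon$ choices but never contributes more than 2 to the surplus. Put

$$k=\lfloor\omega/2\rfloor,\qquad q=\lceil\omega/2\rceil,\qquad K=\lceil\rho\rceil.$$

**Lemma 2.** *Consider $t\ge1$ nonempty blocks of at most $Kq$ items, and $k$ equations $\sum_{x\in X}c_{jx}=\tau_j$ with nonnegative integer data. Let $\Gamma=1+\max_j(\tau_j+\sum_xc_{jx})$. One can construct an instance of width at most $\omega$, with edge weights in $\{1,\dots,3k\Gamma\}$, that has the following properties.*

i) *If a transversal satisfies all equations, there is a feasible group.*

ii) *Suppose every set of items satisfies at most $k'$ equations, $2t+k'<\rho(k-k')$, and either $k'=0$ or $k'<(\rho-1)t$. Then every group has negative surplus.*

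*Proof.* Create a vertex for each item and a hub for each equation. Hub 1 is the initiator.

- Join hub $j$ to each item $x$ with weight $\Gamma+c_{jx}$, and give it the window $\{t\Gamma+\tau_j\}$.
- Split each block into at most $K$ cliques of size at most $q$, with edges of weight $3k\Gamma$.
- If $\rho>1$, give each block a *token* vertex with window $\{1\}$, joined to its items by edges of weight 1.
- The window of an item is the single value equal to the total weight of its non-clique edges. This value is at most $2k\Gamma$.

A selected hub $j$ is satisfied if and only if exactly $t$ items are selected and they satisfy equation $j$. A selected item is satisfied if and only if all hubs and its token (if any) are selected, and no other item of its clique is. Take one bag per clique, containing the clique, its token and all hubs, and order the bags by block. This is a path decomposition of width at most $k+q=\omega$.

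For i), select all hubs, all tokens and the transversal. For ii), call a block with its token a *selector*, and consider any group.

**Case I: all hubs are selected.** The hubs contribute at most $k'-\rho(k-k')$. Each clique has at most one satisfied item. If $\rho\le1$, then $K=1$ and a selector contributes at most 1. If $\rho>1$, a selector contributes at most 0 when its token is absent, at most 2 when its token is satisfied, and at most $K-\rho<1$ otherwise. Hence the surplus is at most $2t+k'-\rho(k-k')<0$.

**Case II: some hub is missing.** No item is satisfied. Let $u$ be the number of selected items. At most $u$ tokens are satisfied. If a hub is satisfied, then $u=t$ and $k'>0$, so the surplus is at most $k'+t-\rho t<0$. If no hub is satisfied but some token is, then $\rho>1$ and the surplus is at most $u-\rho u<0$. Otherwise nobody is satisfied. □

**Lemma 3.** *If $\omega\le7m$ and $\rho\omega\ell\ge12000m$, then $\psi$ splits into at most $\rho k/100$ blocks with at most $Kq$ items each.*

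*Proof.* We have $\ell=\log(\omega+\rho\omega)$. If $\rho\omega\le1024$, then $\rho\omega\ell\le1024\log(7m+1024)<12000m$. Hence $\rho\omega>1024$ and $\ell>10$.

Take $g=\min\{m,\lfloor(\ell-2)/3\rfloor\}$. Since $K\ge(1+\rho)/2$, we have $8^g\le2^{\ell-2}\le Kq$. Also $g\ge\min\{m,\ell/6\}$. The number of blocks is therefore at most

$$1+\frac{6m}{\ell}\le\frac{\rho\omega}{1024}+\frac{\rho\omega}{2000}\le\frac{\rho\omega}{300}\le\frac{\rho k}{100}.\qquad\square$$

### 4.3 Proof of Theorem 1

Take $C=12007$.

**Case I: $\omega\le7m$.** Lemma 3 applies. Use Lemma 2 with $k$ copies of the equation from Lemma 1. If $\psi$ is unsatisfiable, we may take $k'=0$, and $2t<\rho k$ holds.

**Case II: $\omega>7m$.** Apply Lemma 1 with $g=1$. Add an item $0$ with $a_0=2^{13m}$, and let $\tau'=\tau+a_0$. The sets of sum $\tau'$ are exactly the solutions with item $0$ added.

Form a complete bipartite graph with vertices $u_x$ and $u'_x$ for each item $x$. Set $f(u_x,u'_y)=a_xa_y$, give both $u_x$ and $u'_x$ the window $\{a_x\tau'\}$, and make $u_0$ the initiator. The width is at most $7m+1\le\omega$. A member is satisfied exactly when the items selected on the other side have sum $\tau'$. Thus a solution gives a feasible group, and if there is no solution, no member of any group is satisfied. □

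## 5 LOWER BOUND WITH ROBUST EQUATIONS (BOUNDED WEIGHTS)

With unit edge weights, a hub can only count its selected neighbors, so it cannot check the whole formula. We need few counting equations of which almost all fail on a no-instance.

### 5.1 A Gap for Equations with 0/1 Coefficients

**Theorem 4.** *Fix $\gamma,\eta\in(0,1)$. Given $\psi$ with $m$ sufficiently large, one can construct in time $O(2^{\eta m})$ a collection of $O(m/\log m)$ blocks of at most $\sqrt m$ items, and a list of $2^{o(m)}$ systems. Each system has $k=O(m/\log m)$ equations of the form $|X\cap A_j|=b_j$. Moreover:*

i) *if $\psi$ is satisfiable, some transversal satisfies all equations of some system;*

ii) *otherwise, every multiset of items satisfies at most $\gamma k$ equations of each system.*

Since $k\log k=O(m)$, the argument of Corollary 1 shows that distinguishing these two kinds of system needs time $2^{\Omega(k\log k)}$ under ETH.

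The proof uses four standard facts. The objects in the first three are computable in polynomial time.

- **(F1)** There is $\delta>0$ such that, for every $n$, some binary matrix $E_n$ with $n$ columns and $O(n)$ rows maps each nonzero vector over $\mathbb F_2$ to a vector with at least a $\delta$ fraction of ones [12].
- **(F2)** Some binary matrix with $n$ columns and $d\lceil\log(n+1)\rceil$ rows has every set of at most $d$ columns independent over $\mathbb F_2$. Take the Vandermonde columns $(z,z^2,\dots,z^d)$ for distinct nonzero $z$ in a field of characteristic 2, as in BCH codes.
- **(F3)** For every $n$, some 8-regular multigraph on $n^2$ vertices has all nontrivial normalized eigenvalues at most $\lambda=5\sqrt2/8<1$ in absolute value [10, Section 8].
- **(F4)** A uniformly random subset of $Z\ge1$ nonzero real numbers has sum zero with probability at most $Z^{-1/2}$ [8].

*Proof of Theorem 4.* Use Section 4.1 with $g=\lfloor(\log m)/6\rfloor$. There are $t=O(m/\log m)$ blocks of at most $\sqrt m$ items. A multiset $X$ can fail to be a solution in three ways. We build a family of equations for each, and then amplify.

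**Family 1: $X$ is not a transversal.** View each row of $E_t$ as a set $J$ of blocks, and require $X$ to contain exactly $|J|$ items from these blocks. Every transversal passes. For any other $X$, the integer vector with entries $|X\cap\text{block }i|-1$ is nonzero. Divide it by the largest power of two that divides all entries, and reduce modulo 2. By (F1), at least a $\delta$ fraction of the equations fail.

**Family 2: $X$ is a transversal with between 1 and $m^{0.9}$ nonzero residuals.** Take the matrix of (F2) with $d=\lfloor m^{0.9}\rfloor$ and one column per wire. Multiply it on the left, over $\mathbb F_2$, by the matrix of (F1). The product has $O(m^{0.9}\log m)$ rows, each viewed as a set $J$ of wires. Let $A_J$ be the symmetric difference of the sets $P_e$ with $e\in J$. Every transversal satisfies

$$|X\cap A_J|\equiv|J|+\sum_{e\in J}r_e\pmod2.\tag{1}$$

For a solution, (1) determines the parity of $|X\cap A_J|$, and we guess its value. For every choice of numbers $b_J\in\{0,\dots,t\}$ with $b_J\equiv|J|\pmod2$, we create one system with the equations $|X\cap A_J|=b_J$. There are $(t+1)^{O(m^{0.9}\log m)}=2^{o(m)}$ choices.

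A solution passes all these equations for one choice. Now let $X$ have between 1 and $d$ nonzero residuals. By (F2) and (F1), the sum in (1) is odd for at least a $\delta$ fraction of the rows. These equations fail under every choice.

**Family 3: $X$ is a transversal with more than $m^{0.9}$ nonzero residuals.** Split the wires into $\beta=\lceil13/\eta\rceil$ bundles of at most $\eta m/4$ wires. Call a $\{-1,0,1\}$-vector on a bundle *heavy* if it has at least $m^{0.8}$ nonzero entries. The residuals of $X$ are heavy on some bundle. We treat each bundle separately.

A *test* is a set $T$ of at most $u=\lfloor m^{0.4}\rfloor$ wires of the bundle, no two meeting the same block, with a sign $s_e$ for each wire. Let $A$ be the union over $e\in T$ of $P_e$ if $s_e=1$ and $\bar P_e$ if $s_e=-1$. The union is disjoint. Hence a transversal satisfies the equation $|X\cap A|=|T|$ exactly when $\sum_{e\in T}s_er_e=0$. In that case we say that the vector $r$ *passes* the test.

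Choose a random test as follows. Pad the bundle with blanks to $3m$ slots, and draw $u$ slots and $u$ signs independently and uniformly. Discard the blanks. If two drawn wires meet the same block, use the empty test. This happens with probability $O(u^2g/m)=O(m^{-0.2}\log m)$.

Fix a heavy vector $r$. The number of draws with $r_e\ne0$ is binomial with mean $\Omega(m^{0.2})$. By Chebyshev's inequality, it is below half its mean with probability $O(m^{-0.2})$. Otherwise the signed sum consists of $\Omega(m^{0.2})$ independent random signs, and vanishes with probability $O(m^{-0.1})$. So for large $m$, the vector $r$ passes with probability at most $1/\Lambda$, where $\Lambda=\lceil m^{0.05}\rceil$.

We now choose $n_0=\lceil100m/\log m\rceil$ tests deterministically. Let

$$\Phi=\sum_{r\text{ heavy}}\Lambda^{\text{number of chosen tests that }r\text{ passes}}.$$

Adding a random test at most doubles $\Phi$ in expectation. At each step, try all $2^{o(m)}$ tests and add one that at most doubles $\Phi$. This takes time $3^{\eta m/4}2^{o(m)}$. At the end, $\Phi\le2^{2m+n_0}$, so each heavy vector passes at most $(2m+n_0)/\log\Lambda\le n_0/2$ tests. Thus $X$ fails at least a $1/(2\beta)$ fraction of the tests of all bundles. A solution passes all of them.

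**Combining the families.** Repeat the smaller families until all three have the same size within a factor of two. Pad with equations $0=0$ to the next perfect square $k_0=O(m/\log m)$. There is now a constant $\delta'>0$, depending only on $\eta$, such that every non-solution fails at least a $\delta'$ fraction of each system.

**Amplification.** Take $\nu$ disjoint copies of the blocks, where $\nu$ is a constant chosen below. For each system, identify its equations with the vertices of the graph in (F3). For every walk $(j_1,\dots,j_\nu)$ and every $J\subseteq\{1,\dots,\nu\}$, form the sum over $i\in J$ of equation $j_i$ applied to copy $i$. The copies are disjoint, so the coefficients remain 0/1. There are $k=k_08^{\nu-1}2^\nu=O(m/\log m)$ new equations. Repeating a solution in each copy proves i).

For ii), fix any multiset of items and pick a uniformly random new equation. Let $Z$ count the indices $i\le\nu$ for which equation $j_i$ fails in copy $i$. Then $\mathbb EZ\ge\delta'\nu$. The indicators for $i$ and $i'$ have covariance at most $\lambda^{|i-i'|}$, so $\operatorname{Var}Z\le2\nu/(1-\lambda)$. Given the walk, the error of the new equation is a random subset sum of $Z$ nonzero numbers. By Chebyshev's inequality and (F4), the equation holds with probability at most

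$$\frac{8}{(1-\lambda)\delta'^2\nu}+\sqrt{\frac2{\delta'\nu}}.$$

This is at most $\gamma$ for a large enough constant $\nu$. □

### 5.2 Proof of Theorem 2

We choose constants $C_1$, $C_2$ and $C$, in this order, each sufficiently large.

**Case I: $\omega\log\omega\ge C_1m$.** Let $p=\lceil2/\varphi_0\rceil$ and $\gamma=\alpha\varphi_0/5$. Apply Theorem 4, and let $t$ be its total number of blocks. Repeat all equations equally often until their number $k$ satisfies $\gamma k\ge2pt+1$. We still have $k=O(m/\log m)$. For each system, build the following unweighted graph, with $\theta=k$.

- The initiator is adjacent to all other vertices and accepts every degree.
- Hub $j$ is adjacent to the items in $A_j$ and has window $\{b_j+1\}$.
- Each item is adjacent to $p$ private *guards*, each with window $\{2\}$. For each block and each $i\le p$, the $i$-th guards of its items form a clique.
- The window of an item is the single value equal to its degree in the graph.

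Deleting the initiator and the hubs leaves components of size at most $(p+1)\sqrt m$. The width is therefore at most $C_1m/\log m\le\omega$.

A transversal that satisfies all equations, together with its guards, the hubs and the initiator, is a feasible group of size at least $k$. Now suppose $\psi$ is unsatisfiable, and let $S$ be a group with $|S|\ge\alpha k$. At most $\gamma k$ hubs are satisfied. Each clique has at most two satisfied guards, since every guard is adjacent to the initiator. Each satisfied item has all its $p$ guards in $S$, so at most $|S|/p$ items are satisfied. The feasibility ratio is at most

$$\frac{\gamma k+2pt+1}{\alpha k}+\frac1p\le\frac{2\gamma}{\alpha}+\frac1p<\varphi_0.$$

In the remaining cases, $\omega\log\omega<C_1m$. Put $\mu=m/\omega$, so that $\log\omega<C_1\mu$. Since $\omega\ge C$, we have $\mu\ge1$ and $\log m=\log\omega+\log\mu=O(\mu)$. We take $\theta=1$.

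**Case II: $\omega\log(1/\varepsilon)\ge C_2m$.** Here a direct unary encoding is so small that no member may be unsatisfied. Take $g=1$. Distribute the wires evenly among $\omega-2$ hubs, and number the $O(\mu)$ wires of each hub $0,1,\dots$. If $e$ is wire number $i$ of a hub, connect each item of $P_e$ to that hub by $2^i$ paths of length two. Give each block a token adjacent to its items, and join the initiator to all hubs and tokens. All weights are 1.

The initiator and the items require all their neighbors. Tokens and middle vertices of paths have window $\{2\}$. A hub with $u$ wires has window $\{2^u\}$.

A feasible group must consist of the initiator, all hubs and tokens, a transversal, and exactly the middle vertices adjacent to that transversal. The window of a hub then says that $\sum_i2^ir_i=0$ over its wires, so all their residuals vanish. Thus feasible groups correspond exactly to solutions.

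Deleting the initiator and the hubs leaves a forest, so the width is at most $\omega$. The graph has $n=m2^{O(\mu)}=2^{O(\mu)}$ vertices, which is less than $1/\varepsilon$ when $C_2$ is large. Every group of feasibility ratio at least $1-\varepsilon$ is therefore feasible.

**Case III: neither inequality holds.** Then $\ell<(C_1+C_2)\mu$. Since $L_W\ge Cm$ and $C$ is large,

$$\rho\ge100,\qquad\rho\omega\ell\ge12000m,\qquad\log W\ge C\mu/2.$$

Use $k$, $q$ and $K$ from Section 4.2. Lemma 3 gives $t_0\le\rho k/100$ blocks, and Lemma 1 gives numbers $a_x$ and $\tau$.

For $j\le k$, let $n_j$ be the least power of the $j$-th prime that is at least $2^{\lceil26m/k\rceil}$. A nonzero integer of absolute value below $2^{13m}$ is divisible by fewer than $k/2$ of these pairwise coprime numbers.

Add $k$ *carry blocks*, each with items $0,\dots,t_0$; note that $t_0+1\le Kq$. In equation $j$, an original item $x$ has coefficient $a_x\bmod n_j$. Item $i$ of carry block $j$ has coefficient $in_j$, and all other carry items have coefficient 0. The right-hand side is $(\tau\bmod n_j)+t_0n_j$.

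The items of a solution contribute a number in $[0,t_0n_j)$ that is congruent to $\tau$ modulo $n_j$. So one item of carry block $j$ completes equation $j$. Conversely, equation $j$ implies $a(X)\equiv\tau\pmod{n_j}$, where $X$ is the set of selected original items. If $\psi$ is unsatisfiable, every set of items therefore satisfies at most $k'=k/2$ equations.

The total number $t=t_0+k$ of blocks satisfies $k\le t\le\rho k/50$. Hence $2t+k'<\rho(k-k')$ and $k'<(\rho-1)t$, and Lemma 2 applies. The instance has $2^{O(\ell)}=2^{O(\mu)}$ vertices, and $n_j\le2^{O(\mu)}\omega^2$. All its edge weights are thus $2^{O(\mu)}$, with a constant independent of $C$. They are at most $W$ when $C$ is large.

In Cases II and III the construction takes time $2^{O(m/\omega)}m^{O(1)}$, which is $O(2^{\eta m})$ because $\omega\ge C$. □

## 6 ALGORITHM ON TREE DECOMPOSITION (SUNSEL)

`SunSel` never stores degrees. A partial group with enough surplus can pay for leaving a whole bag unsatisfied, after which only its weight and its selection in that bag matter. Small partial groups are listed explicitly. When a list becomes too long, several of its sets can be united into one that has enough surplus.

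### 6.1 Closed Sets and Sunflowers

Take a nice tree decomposition with $O(\omega n)$ nodes and empty root and leaf bags [6]. For a node $x$, let $B_x$ be its bag, $V_x$ the union of the bags in its subtree, and $I_x=V_x\setminus B_x$. All neighbors of $I_x$ lie in $V_x$. Put

$$R=\rho(\omega+1),\quad s=\lceil2R\rceil,\quad u=\lceil s/\varepsilon\rceil,\quad p=u(2\omega s+1),\quad N=(sp)^{s+1}.$$

**Definition 3 (Closed set).** A set $S\subseteq V_x$ is *closed at $x$* if its members in $I_x$ contribute at least $2R$ to its surplus.

**Observation 1.** Extend a set closed at $y$ by any vertices outside $V_y$. Its members in $I_y$, together with any of its members in $B_y$, still contribute at least $R$. Indeed, the former keep their status, and the latter cost at most $R$.

For $Y\subseteq B_y$, the algorithm stores in $F(y,Y)$ the heaviest set it has found that is closed at $y$ and meets $B_y$ in $Y$. We also use a dummy node $\bot$, with $V_\bot=B_\bot=F(\bot,\emptyset)=\emptyset$.

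**Definition 4 (Entry).** An *entry* at $x$ is a tuple $(X,y,Y,A)$ such that:

- $y$ is $\bot$ or a node in the subtree of $x$, and $F(y,Y)$ is defined;
- $X\subseteq B_x$ and $Y\subseteq B_y$ agree on $B_x\cap B_y$;
- $A\subseteq I_x\setminus V_y$, and every member of $A$ is satisfied in $X\cup Y\cup A$.

Its *state* is $(X,y,Y)$, and its *assembled set* is $F(y,Y)\cup A\cup X$.

Since $B_x\cap V_y\subseteq B_y$, the assembled set meets $V_y$ in $F(y,Y)$ and meets $B_x$ in $X$. No vertex of $A$ has a neighbor in $I_y$, so the members of $A$ are also satisfied in the assembled set.

**Lemma 4.** *Given $N$ distinct entries at $x$ with the same state and with $|A|<s$, one can find a union $A^*$ of some of their sets $A$ such that $F(y,Y)\cup A^*\cup X$ is closed at $x$. This takes time polynomial in $N$ and $|I|$.*

*Proof.* The sunflower lemma [9] says that more than $j!(p-1)^j$ distinct sets of size $j$ include $p$ sets whose pairwise intersections all equal one *core*. They can be found in polynomial time [6]. More than $s!\,p^s$ of our sets have the same size, so we obtain such a sunflower. Its *petals*, the parts outside the core, are nonempty and disjoint.

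The petals have at most $ps$ vertices in total. By the treewidth bound, these induce at most $\omega ps$ edges. The graph recording which petals are adjacent thus has average degree at most $2\omega s$. The minimum-degree greedy algorithm finds $p/(2\omega s+1)=u$ pairwise nonadjacent petals. Let $A^*$ be their union with the core.

Each petal vertex has the same selected neighbors as in its own entry, so it is satisfied. The core has fewer than $s$ vertices. Hence $A^*$ contributes at least $u-\rho s\ge s\ge2R$. By Observation 1, the other members in $I_x$ contribute a nonnegative amount. □

### 6.2 Design of SunSel

`SunSel` processes the nodes bottom-up. At node $x$ it performs four steps, during which it *offers* sets that are closed at $x$.

**Step 1 (Generate entries).**

- *Leaf.* Create $(\emptyset,\bot,\emptyset,\emptyset)$.
- *Introduce $v$.* Copy each child entry twice, once with $v$ added to $X$ and once without. If $v=v_0$, keep only the first copy.
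- *Forget $v$.* Consider each child entry. If $v\in X$ and $v\notin V_y$, discard the entry unless $v$ is satisfied in $X\cup Y\cup A$, in which case move $v$ from $X$ to $A$. Otherwise replace $X$ by $X\setminus\{v\}$.
- *Join.* Consider each pair of entries $(X,y_1,Y_1,A_1)$ and $(X,y_2,Y_2,A_2)$, one from each child. If $y_2=\bot$, create $(X,y_1,Y_1,A_1\cup A_2)$, and symmetrically if $y_1=\bot$. If neither is $\bot$, offer the union of the two assembled sets. It is closed because each side contributes at least $R$ by Observation 1.

**Step 2 (Close large entries).** Remove every entry with $|A|\ge s$ and offer its assembled set. It is closed because $A$ alone contributes at least $2R$.

**Step 3 (Shorten long lists).** Remove duplicates. If a state has more than $N$ entries, keep the $N$ with the largest $w(A)$, and offer the set that Lemma 4 builds from them.

**Step 4 (Record offers).** For each $X$ such that some offer meets $B_x$ in $X$, let $F(x,X)$ be the heaviest such offer. Add the entry $(X,x,X,\emptyset)$.

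At the root, `SunSel` returns the heaviest assembled set.

### 6.3 Performance Analysis

*Proof of Theorem 3.* By induction, every assembled set and every offer at $x$ contains $v_0$ whenever $v_0\in V_x$. At the root, every assembled set has nonnegative surplus by Observation 1. So the output is a group with feasibility ratio at least $\varphi$.

Let $H$ be an optimal feasible group. Call an entry at $x$ *good* if

$$X=H\cap B_x,\quad Y=H\cap B_y,\quad A=H\cap(I_x\setminus V_y),\quad w(F(y,Y))\ge w(H\cap V_y).$$

Its assembled set agrees with $H$ on $V_x\setminus V_y$, and so weighs at least $w(H\cap V_x)$. We show by induction that every node ends with a good entry.

The entry at a leaf is good. At any other node, apply Step 1 to good entries of the children. Since all members of $H$ are satisfied, this creates a good entry, except at a join with $y_1,y_2\ne\bot$. In that case the two assembled sets intersect exactly in $X$, so the offered union weighs at least $w(H\cap V_x)$.

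If Step 2 removes the good entry, its assembled set is offered. If Step 3 removes it, the set $A^*$ contains a retained set at least as heavy as $A$. Vertex weights are nonnegative, so the offer again weighs at least $w(H\cap V_x)$. Whenever such an offer is made, Step 4 adds a good entry. This completes the induction, and the output weighs at least OPT.

Each node has $O(\omega n4^\omega)$ states and retains at most $N$ entries per state. The running time is therefore $2^{O(\omega)}N^{O(1)}|I|^{O(1)}$. Since $s\le3\rho\omega+1$ and $sp\le(\omega/\varepsilon)^{O(1)}$, we have $\log N=O(\ell+\rho\omega\ell)$. Also $\ell\le\log\omega+2\rho\le L$. This proves the bound $2^{O(L)}|I|^{O(1)}$.

Now let the edge weights lie in $\{1,\dots,W\}$. The graph $G[H]$ has at most $\omega|H|$ edges. Hence at most $\varepsilon|H|$ members of $H$ have weighted degree above $D=2W\omega/\varepsilon$.

Run the standard dynamic program that labels each vertex *absent*, *exempt* or *checked*, with $v_0$ not absent. For each checked bag vertex, store its weighted degree to selected forgotten vertices, and reject values above $D$. Test its window when it is forgotten. Also store the numbers of exempt and checked vertices, and maximize the selected weight in each state. Return the heaviest labeling in which at most an $\varepsilon$ fraction of the selected vertices are exempt.

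The group $H$, with its members of weighted degree above $D$ exempt, is such a labeling. There are at most $(D+3)^{\omega+1}(n+1)^2$ states per node, so the time is $2^{O(\omega(\ell+\log W))}|I|^{O(1)}$. Since $L\le\omega\ell/\varepsilon$, the faster of the two algorithms runs in time $2^{O(L_W)}|I|^{O(1)}$. □

`SunSel` uses the windows only to test whether a member accepts its set of selected neighbors. Its guarantee therefore holds for any polynomial-time local density metric determined by that set, such as the triangle count or the clustering coefficient.

## 7 CONCLUSION

Under ETH, we determined the time needed to guarantee a feasibility ratio for DCSGQ, up to a constant factor in the exponent. For arbitrary edge weights the result covers all ratios and all widths $\omega\ge2$. For bounded weights it covers ratios bounded away from zero and growing width. In particular, no refinement of `FSGSel-RR` or `FSGSel-Hybrid` that runs in time $2^{o(\omega\log\omega)}|I|^{O(1)}$ can guarantee constant objective and feasibility ratios, even on unweighted graphs. Trees ($\omega=1$), unweighted graphs with $\varphi\to0$, and the exact constants in the exponents remain open.
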